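# Simultaneous decisions in ferromagnetic Ising games: a square-root law for decay times under independent revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalenko and Leonidov found that, on the complete graph, the lifetime of a metastable state of the Ising game can depend non-monotonically on the number $k$ of players deciding at once. We bound the effect of simultaneous decisions on every graph. We assume Gumbel noise of strength $1/\beta$, arbitrary fields, and symmetric non-negative couplings with row sums at most $W$. The decay time is the mean time for $N$ players to reach an increasing set of configurations from the all-minus one.

Suppose that players revise independently with a fixed probability $\rho\in(0,1)$, and that $\beta W\ge-\ln(1-\rho)$. Then the game is enclosed, at all times, between two sequential games with fields shifted by $O(\sqrt{W/\beta})$, uniformly in the graph. The logarithm of the decay time differs from its single-flip value by $O(N\sqrt{\beta W})$, so the activation energy does not depend on $\rho$. The slowdown on the complete graph is of this order, and we compute its coefficient. When exactly $k\le N/2$ players revise, we obtain a bound in terms of $k$ and $\beta W$ alone. We also find the low-noise relaxation exponent of the $k$-flip game on $\mathbb Z^d$ in a small positive field, for $k/N\to\rho$.

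## Introduction

Does a metastable state decay faster when many players reconsider their strategies at once? Kovalenko and Leonidov [1] posed this question for the noisy binary choice (Ising) game in which $k$ of the $N$ players revise at each step. They calculated the transition matrix on the complete graph. Evaluating the mean decay time $T_k$, they found that it can first fall and then grow with $k$.

On other graphs, the available theory mainly concerns the two reversible cases. For $k=1$, low-noise decay is governed by energy barriers, both on finite graphs [2, 3] and on the infinite lattice [4, 5]. For $k=N$ there is again an explicit reversible measure [6, 7]. The two cases are reviewed in [8].

In between, detailed balance is not available. The diluted parallel Ising model was simulated in [9]. Alós-Ferrer and Netzer [10] showed that independent revisions can change the low-noise behaviour of a potential game. Marden and Shamma [11] recovered the sequential selection of equilibria by letting the revision probability vanish with the noise. The estimates for asynchronous Gibbs sampling in [12, 13] assume Dobrushin's condition, which excludes metastability. We know of no earlier published comparison of parallel and sequential decay times on general graphs at low noise.

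Our main result concerns ferromagnetic games in which players revise independently with probability $\rho$. Put $r=-\ln(1-\rho)$. For $\beta W\ge r$, on every graph,
$$
\frac1N\left|\ln\frac{T_\rho}{T_1}\right|\le16\sqrt{r\beta W}+o(1),\qquad N\to\infty .
$$
When the energy barrier is extensive, $N^{-1}\ln T_1$ grows linearly in $\beta$. Simultaneity then gives only a square-root correction to the Arrhenius law, in whichever order the limits of low noise and large population are taken.

The square root has a simple origin on the complete graph. Suppose the barrier is crossed in $m$ steps. Keeping the players who have already switched from revising again costs about $rNm$ in logarithmic probability. Players who switch together do not benefit from each other's moves, which costs about $\beta WN/m$. The best $m$ gives $N\sqrt{r\beta W}$.

On a general graph a trajectory may pass through many traps, and the effects of irreversibility could accumulate. We therefore compare probability currents. The use of monotone densities comes from Peres and Winkler [14] and Fill and Kahn [15]. Compensating one parameter by another along an interpolation is in the spirit of Aizenman and Grimmett [16]. The new ingredients are the current inequalities of Lemmas 1 and 2.

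The paper is arranged as follows.

Section 1 treats the dynamics. Paragraph 1.1 fixes the notation, paragraphs 1.2 and 1.3 concern currents, and paragraph 1.4 proves the comparison theorem.

Section 2 treats decay times. Paragraphs 2.1 and 2.2 cover arbitrary graphs, paragraph 2.3 the infinite lattice, and paragraph 2.4 the complete graph. Paragraph 2.5 shows that one negative coupling can destroy the result.

Appendices A, B and C contain the derivations of the two current inequalities and of the complete graph asymptotics.

## 1. Simultaneous and sequential dynamics

### 1.1 General description

Let $V$ be a set of $N$ players with strategies $s_i=\pm1$. The fields $H_i$ are arbitrary real numbers. Except in paragraph 2.5, the couplings satisfy
$$
J_{ij}=J_{ji}\ge0,\qquad J_{ii}=0,\qquad \sum_jJ_{ij}\le W .
$$
We identify a configuration with the set $\sigma=\{i:s_i=+1\}$, and write $\sigma+i=\sigma\cup\{i\}$ and $\sigma-i=\sigma\setminus\{i\}$.

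With Gumbel noise, a revising player $i$ chooses $+1$ with probability $p_i=p(h_i)$ and $-1$ with probability $q_i=1-p_i$, where
$$
p(h)=\frac1{1+e^{-h}},\qquad h_i(\sigma)=2\beta\Big(H_i+\sum_jJ_{ij}s_j\Big).
$$
These probabilities do not depend on $s_i$. Put $w_{ij}=4\beta J_{ij}$ and $b=4\beta W$. Adding $i$ to $\sigma$ raises $h_j$ by $w_{ij}$, and $\sum_jw_{ij}\le b$.

We consider three dynamics.

- In the **$k$-flip game** of [1], a uniformly chosen set of $k$ players revises at each step. Its transition matrix is $\Omega^{(k)}$.
- In the **$\rho$-flip game**, each player is selected independently with probability $\rho\in(0,1)$. Its transition matrix is $\Omega_\rho$.
- In the **Glauber dynamics** $G_t$, each player revises at rate one in continuous time. This is the single-flip game run at rate $N$. Its generator $L$ is reversible for weights $\mu$ with $\mu(\sigma+i)/\mu(\sigma)=e^{h_i(\sigma)}$ for $i\notin\sigma$.

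Players selected together choose independently, on the basis of the old configuration.

All three dynamics are monotone: with common random numbers they preserve inclusion of configurations. They therefore map decreasing functions to decreasing functions.

The target $\mathcal A$ is an increasing family of configurations with $\emptyset\notin\mathcal A$, for example $\{|\sigma|>N/2\}$. For each process, $\tau$ denotes its first hitting time of $\mathcal A$. In this section $\mathcal A$ may be empty, in which case $\tau=\infty$.

For a measure $\alpha$ we write $\alpha u=\sum_\sigma\alpha(\sigma)u(\sigma)$. The symbol $\sum_{\sigma,i}$ denotes summation over pairs with $i\notin\sigma$. We put
$$
\nabla_iu(\omega)=u(\omega-i)-u(\omega+i),
$$
which is non-negative when $u$ is decreasing.

### 1.2 Currents of the sequential game

Fix $\lambda\ge1$ and raise all fields by $\eta=(\ln\lambda)/2\beta$. The resulting Glauber dynamics $G_t^+$ has generator $L^+$ and reversible weights $\nu(\sigma)=\lambda^{|\sigma|}\mu(\sigma)$. For a non-negative measure $\alpha$ define
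$$
F_{\sigma,i}=\alpha(\sigma)p_i-\lambda^{-1}\alpha(\sigma+i)q_i,\qquad
\Phi_{\sigma,i}=\frac{\lambda}{\lambda p_i+q_i}\,F_{\sigma,i}.
\tag{1}
$$
The factor relating $\Phi$ to $F$ lies in $[1,\lambda]$. The quantity $\Phi_{\sigma,i}$ is the net current of $G^+$ from $\sigma$ to $\sigma+i$, so
$$
\alpha L^+v=-\sum_{\sigma,i}\Phi_{\sigma,i}\,\nabla_iv(\sigma).
\tag{2}
$$
All the currents are non-negative if $\alpha/\nu$ is decreasing, and non-positive if it is increasing.

Consider the killed law $\alpha_t(\sigma)=\mathbb P_\emptyset(G_t^+=\sigma,\ \tau>t)$. By reversibility,
$$
\alpha_t(\sigma)/\nu(\sigma)=\mathbb P_\sigma(G_t^+=\emptyset,\ \tau>t)/\nu(\emptyset).
$$
This is decreasing in $\sigma$, so the currents of $\alpha_t$ satisfy $\Phi\ge F\ge0$. Since killing only removes mass,
$$
\frac{d}{dt}\,\alpha_tv\le\alpha_tL^+v\qquad\text{for }v\ge0.
\tag{3}
$$

We shall also use the *mirror picture*, obtained by exchanging the two strategies. There the game starts from $V$, the target is a decreasing family, and lowered fields become raised fields.

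### 1.3 Currents of the parallel games

For the $\rho$-flip game put
$$
r=-\ln(1-\rho),\qquad z=\sqrt{rb}=2\sqrt{r\beta W}.
$$
We assume $\beta W\ge r$, that is, $z\ge2r$. Since $W$ is only an upper bound, this can always be arranged by enlarging it. Set $M=1+z$ and $K=b/M$, so that $rK\le z$.

We replace $p$ by a majorant of small slope,
$$
\psi(h)=\sup_{x\ge0}\,[\,p(h+x)-x/M\,].
$$
The function $\psi$ is non-decreasing and $(1/M)$-Lipschitz, and $p\le\psi\le1$. Write $\psi_i=\psi(h_i(\sigma))$.

For $0\le\xi\le r$, let $R_\xi$ be the transition matrix under which all players move independently as follows.

- A player $i\notin\sigma$ joins with probability $a_i=1-e^{-\xi\psi_i}$.
- A player $i\in\sigma$ leaves with probability $\theta(\xi)q_i$, where $\theta(\xi)=(rz+\xi)e^{2K\xi-4z}$.

We write $\mathbb E^\xi_\sigma$ for expectation over the new configuration $\omega$.

We have $\theta(\xi)\le re^{-z}\le re^{-r}\le\rho$. At $\xi=r$, concavity gives $a_i\ge\rho\psi_i\ge\rho p_i$. At $\xi=0$ no player joins. Hence, for decreasing $u$,
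$$
\Omega_\rho u\ge R_ru,\qquad R_0u\ge u.
\tag{4}
$$
Adding $i$ to $\sigma$ makes each other player more likely to belong to $\omega$. Therefore
$$
\nabla_i(R_\xi u)(\sigma)\ \ge\ (1-a_i-\theta q_i)\,\mathbb E^\xi_{\sigma+i}\nabla_iu\ \ge\ e^{-z}\,\mathbb E^\xi_{\sigma+i}\nabla_iu .
\tag{5}
$$
The last step uses $e^{-r}-re^{-z}\ge e^{-z}(e^r-r)\ge e^{-z}$.

**Lemma 1.** *Let $\lambda=e^{8z}$ in (1). For every non-negative measure $\alpha$, every decreasing $u$ and every $\xi\in[0,r]$,*
$$
\alpha\,\frac{dR_\xi}{d\xi}\,u\ \ge\ -e^{4z}\sum_{\sigma,i}F_{\sigma,i}\,\mathbb E^\xi_{\sigma+i}\nabla_iu .
$$

The proof is in Appendix A.

For the $k$-flip game we add revising players one at a time. Let $\mathbb E_\sigma^{l,i}$ denote expectation after one step from $\sigma$ in which $l$ players, chosen uniformly from $V-i$, revise.

**Lemma 2.** *Let $y=b(k-1)/(N-k+1)$, and let $\lambda=e^{4y}$ in (1). There is $\gamma\in[e^{2y},2e^{2y}]$ such that, for every non-negative measure $\alpha$ and every decreasing $u$,*
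$$
N\alpha(\Omega^{(k)}u-u)\ \ge\ -\gamma\sum_{l=0}^{k-1}\sum_{\sigma,i}F_{\sigma,i}\,\mathbb E^{l,i}_{\sigma+i}\nabla_iu .
$$

The proof is in Appendix B. It needs no lower bound on $\beta W$.

### 1.4 The comparison theorem

For $\lambda=e^{8z}$ the field shift is
$$
\eta=8\sqrt{rW/\beta}.
$$
Put $c=re^{5z}$ and $\theta_0=\theta(0)=rze^{-4z}$.

Let $U_1,U_2,\dots$ be sets of players such that $\sum_{j\in U_m}J_{ij}\le\eta/2$ for every $i\in U_m$. Define a sequential game $Y_m$ with fields $H_i-\eta$. In round $m$ it visits the players of $U_m$ one after another, and lets each revise with probability $\theta_0$. Its hitting time is checked at the ends of rounds.

Singletons are admissible sets. Moreover, $V$ can always be partitioned into $\lceil2W/\eta\rceil$ admissible sets: following Lovász [17], take a partition that minimises the total coupling inside the classes.

**Theorem 1.** *Let $0<\rho<1$ and $\beta W\ge r$. Start the $\rho$-flip game $\sigma_n$ and the processes $G^+$ and $Y$ from $\emptyset$. For every $n\ge0$ and every decreasing $u\ge0$,*
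$$
\mathbb E[u(G^+_{cn});\,\tau>cn]\ \le\ \mathbb E[u(\sigma_n);\,\tau>n]\ \le\ \mathbb E[u(Y_n);\,\tau>n].
\tag{6}
$$
*In particular, $Y_n\preceq\sigma_n\preceq G^+_{cn}$ in stochastic order.*

The numbers $\eta$, $c$ and $\theta_0$ do not depend on $N$, the degrees or the fields.

*Proof.* Let $v\ge0$ be decreasing and let $\alpha_t$ be the killed law of paragraph 1.2. Put
$$
Z(\xi)=\alpha_{t+e^{5z}(r-\xi)}\,R_\xi v .
$$
By (2), (3), (5) and Lemma 1,
$$
Z'(\xi)\ \ge\ e^{4z}\sum_{\sigma,i}(\Phi_{\sigma,i}-F_{\sigma,i})\,\mathbb E^\xi_{\sigma+i}\nabla_iv\ \ge\ 0 .
$$
Together with (4), this gives $\alpha_t\Omega_\rho v\ge\alpha_{t+c}v$.

The functions $u_0=1_{\mathcal A^c}u$ and $u_{m+1}=1_{\mathcal A^c}\Omega_\rho u_m$ are non-negative and decreasing, and $\alpha_t$ vanishes on $\mathcal A$. Hence
$$
\mathbb E[u(\sigma_n);\tau>n]=\alpha_0u_n\ge\alpha_cu_{n-1}\ge\dots\ge\alpha_{cn}u_0 .
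$$
This is the first inequality.

For the second, pass to the mirror picture. Let $Q_m$ be the transition matrix of round $m$, now with raised fields, and let $\pi_m$ be the killed law of $Y_m$.

A single-player update $Q$ is monotone and $\nu$-reversible, so it maps the measure $\phi\nu$ to $(Q\phi)\nu$. Killing multiplies the density by an increasing indicator. Thus $\pi_m/\nu$ is increasing, and its currents satisfy $F\le0$. For increasing $f$, inequality (4) and Lemma 1, applied to $-f$, give
$$
\pi_{m-1}\Omega_\rho f\le\pi_{m-1}R_rf\le\pi_{m-1}R_0f .
$$

During round $m$, the moves of other players lower $h_i$, for $i\in U_m$, by at most $\sum_{j\in U_m}w_{ij}\le2\beta\eta$. The raised field compensates for this. So in a round started from $\sigma$, each player of $\sigma$ leaves with conditional probability at most $\theta_0q_i(\sigma)$. Consequently $R_0f\le Q_mf$.

We obtain $\pi_{m-1}\Omega_\rho f\le\pi_mf$ for every increasing $f\ge0$ that vanishes on the target. Iterating as before proves the second inequality. ∎

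## 2. Decay of metastable states

### 2.1 General setting

From now on $\mathcal A$ is non-empty. Let $T_k$ and $T_\rho$ be the mean numbers of steps needed to reach $\mathcal A$ from $\emptyset$ in the $k$-flip and $\rho$-flip games. By monotonicity, mean hitting times are decreasing functions of the initial configuration.

We first need the dependence of the single-flip time on the field.

**Lemma 3.** *For all fields and all $\eta\ge0$, we have $T_1(H)\le e^{2\beta\eta N}\,T_1(H+\eta)$.*

*Proof.* Let $\bar\alpha=\int_0^\infty\alpha_t\,dt$. Its total mass is $T_1(H+\eta)/N$, and Dynkin's formula gives
$$
-\bar\alpha L^+v=v(\emptyset)-\mathbb E\,v(G^+_\tau).
\tag{7}
$$
Let $\phi=\bar\alpha/\nu$, and let $f(\sigma)$ be the mean hitting time for $G$. Both functions are decreasing and vanish on $\mathcal A$. Off $\mathcal A$ we have $Lf=-1$.

The conductances of $L$ are $e_{\sigma,i}=(\mu(\sigma)^{-1}+\mu(\sigma+i)^{-1})^{-1}$. Since $\mu\le\nu\le\lambda^N\mu$, those of $L^+$ satisfy $e^+_{\sigma,i}\le\lambda^Ne_{\sigma,i}$. Therefore
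$$
f(\emptyset)=\sum_{\sigma,i}e^+_{\sigma,i}\nabla_i\phi\,\nabla_if
\le\lambda^N\sum_{\sigma,i}e_{\sigma,i}\nabla_i\phi\,\nabla_if
=\lambda^N\mu\phi\le\lambda^N\nu\phi .
$$
Multiplying by $N$ gives the claim. ∎

### 2.2 Decay times on arbitrary graphs

**Theorem 2 (square-root law).** *Let $0<\rho<1$, $r=-\ln(1-\rho)$, $\beta W\ge r$ and $z=2\sqrt{r\beta W}$. For every ferromagnetic game and every increasing target,*
$$
\frac{e^{-(8N+5)z}}{rN}\ \le\ \frac{T_\rho}{T_1}\ \le\ \frac{e^{(8N+4)z}}{rz}.
\tag{8}
$$

*Proof.* Take $u=1$ in (6) and sum over $n$. The first inequality gives $T_\rho\ge T_1(H+\eta)/(cN)$.

In the second, take independent uniformly distributed singletons as the sets $U_m$, and average over them. Then $Y$ is the single-flip game slowed by the factor $\theta_0$. Hence $T_\rho\le T_1(H-\eta)/\theta_0$.

Lemma 3 with $2\beta\eta=8z$ now gives (8). ∎

For a fixed game, the activation energy $\Gamma=\lim_{\beta\to\infty}\beta^{-1}\ln T_1$ exists and is determined by the energy landscape [2, 3]. Theorem 2 shows that
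$$
\lim_{\beta\to\infty}\beta^{-1}\ln T_\rho=\Gamma\qquad\text{for every }\rho\in(0,1).
\tag{9}
$$
Moreover, $(\beta N)^{-1}\ln(T_\rho/T_1)=O(\beta^{-1/2})$ uniformly over all ferromagnetic games with given $W$ and $\rho$.

We next bound the ratio $r_\tau=T_k/T_1$ studied in [1].

**Theorem 3.** *For every ferromagnetic game, every increasing target, every $\beta>0$ and every $k\le N/2$,*
$$
\frac1{4k}\,e^{-40\beta W(k-1)}\ \le\ \frac{T_k}{T_1}\ \le\ e^{40\beta W(k-1)} .
$$

*Proof.* Take $\lambda=e^{4y}$ and the corresponding $\eta$. Apply Lemma 2 to $\bar\alpha$, with $u(\sigma)$ the mean hitting time of the $k$-flip game. The left side equals $-T_1(H+\eta)$.

Condition on whether $i$ is selected. For $l\le N/2$, monotonicity then gives
$$
\nabla_i(\Omega^{(l)}u)(\sigma)\ge(1-l/N)\,\mathbb E^{l,i}_{\sigma+i}\nabla_iu\ge\tfrac12\,\mathbb E^{l,i}_{\sigma+i}\nabla_iu .
$$
Using $0\le F\le\Phi$, (2) and (7), we get
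$$
T_1(H+\eta)\le2\gamma\sum_{l<k}\sum_{\sigma,i}\Phi_{\sigma,i}\nabla_i(\Omega^{(l)}u)
\le2\gamma\sum_{l<k}\Omega^{(l)}u(\emptyset)\le4ke^{2y}T_k .
$$

For the upper bound use the mirror picture, where the occupation measure has $F\le0$. Let $u$ be minus the mean hitting time. In terms of the original fields, the left side of Lemma 2 is now $T_1(H-\eta)$. All terms on the right are non-negative, and keeping only $l=0$ gives
$$
T_1(H-\eta)\ge\frac\gamma\lambda\sum_{\sigma,i}|\Phi_{\sigma,i}|\,\nabla_iu(\sigma)=\frac\gamma\lambda\,T_k\ge e^{-2y}T_k .
$$

Finally apply Lemma 3, and note that $(4N+2)y\le10b(k-1)=40\beta W(k-1)$. ∎

### 2.3 The infinite lattice

Take nearest-neighbour couplings $1/2$ on $\mathbb Z^d$ and a uniform field $H>0$. Let $\Gamma_j(H)$ be the energy of the $j$-dimensional critical droplet, which is a continuous function of $H$. Put
$$
\kappa_d(H)=\frac{\Gamma_1(H)+\dots+\Gamma_d(H)}{d+1}.
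$$
Cerf and Manzo [5] proved the following for sufficiently small $H$; the planar case is due to Dehghanpour and Schonmann [4]. Start the continuous-time Metropolis dynamics from all minus. As $\beta\to\infty$, the mean spin at time $e^{\beta a}$ tends to $-1$ if $a<\kappa_d(H)$ and to $+1$ if $a>\kappa_d(H)$.

**Corollary 4.** *Let $H>0$ be sufficiently small and let $0<\rho<1$. Start the $k$-flip game from all minus on the $d$-dimensional torus with $N$ sites. Let $m_\beta(n)$ be the limit of $\mathbb Es_0(n)$ as $N\to\infty$ with $k/N\to\rho$. Then*
$$
\lim_{\beta\to\infty}m_\beta(\lfloor e^{\beta a}\rfloor)=
\begin{cases}-1,&0<a<\kappa_d(H),\\ +1,&a>\kappa_d(H).\end{cases}
$$

*Proof.* The spin $s_0(n)$ depends only on revisions within distance $n$. So $m_\beta$ is also the limit for the $\rho$-flip game, and Theorem 1 applies. Here $\eta\to0$, while $c$ and $\theta_0^{-1}$ are $e^{o(\beta)}$.

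We first transfer the cited theorem to $G$ by the comparison argument of [15]. Let $L_1,L_2$ be monotone single-flip generators with the same reversible weights, and let the rates of $L_2$ be the larger. For decreasing $u$, formula (2) and the sign of the currents show that $\delta_\emptyset e^{t'L_1}e^{(t-t')L_2}u$ increases with $t'$. Thus the process with larger rates is stochastically larger. The Metropolis rates are those of $L$ multiplied by $1+e^{-|h_i|}$. The Metropolis process at time $t$ therefore lies between $G_t$ and $G_{2t}$.

The case $a<\kappa_d(H)$ now follows from $\sigma_n\preceq G^+_{cn}$, monotonicity in the field and in time, and continuity of $\kappa_d$.

For $a>\kappa_d(H)$, choose $0<H'<H$ and $a'$ with $\kappa_d(H')<a'<a$. Put $t=\lceil e^{\beta a'}\rceil$, let $\Lambda$ be the box of radius $t^2$, and consider $G$ with field $H'$. With probability tending to one, deleting all its updates outside $\Lambda$ does not change $s_0(t)$.

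Call a time-ordered sequence of updates a *chain* if consecutive updates are at equal or adjacent sites. Consider chains of length $l$ in $\Lambda$ that lie in one of the $t$ unit time intervals. Their expected number is at most $|\Lambda|t(2d+1)^l/l!$, which tends to zero for $l=\lceil\beta\rceil$.

Sort the updates in each interval by the length of the longest chain ending there, and then by the parity of the site. This only exchanges commuting updates. With probability tending to one, the schedule thus consists of $2\lceil\beta\rceil t$ rounds, alternately on even and on odd sites.

To each of these rounds assign $\lceil\beta^2/\theta_0\rceil$ rounds of $Y$, using the whole parity class of $\Lambda$. With probability tending to one, every site of the class revises in every such batch. The schedule of $Y$ then contains the sorted schedule of $G$.

The censoring inequality [14] states that, for a monotone system started from its minimal state, deleting heat-bath updates makes the law stochastically smaller. Also $H-\eta\ge H'$ for large $\beta$. So the mean spin of $Y$ tends to $+1$ after $e^{\beta a'+o(\beta)}$ rounds. Take the remaining sets $U_m$ empty and use $Y_n\preceq\sigma_n$. ∎

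### 2.4 The complete graph

We return to the model of [1], with $J_{ij}=J/N$ for $i\neq j$ and a uniform field $|H|<J$. Put $\varphi=|\sigma|/N$. The low-noise position of the unstable equilibrium is
$$
\varphi_0=\tfrac12(1-H/J).
$$
Let $\mathcal A=\{\varphi\ge\varphi_1\}$ with $\varphi_0<\varphi_1\le1$.

**Theorem 5.** *Let first $N\to\infty$ and then $\beta\to\infty$. The following formulae hold for both the upper and the lower limit in $N$.*

*(i) In the single-flip game, $N^{-1}\ln T_1=2\beta J\varphi_0^2+O(1)$.*

*(ii) In the $\rho$-flip game with $0<\rho<1$, and in the $k$-flip game with $k/N\to\rho\in(0,1-\varphi_0)$, the decay time $T$ satisfies*
$$
\frac1N\ln T=2\beta J\varphi_0^2+\sqrt{8\beta J}\int_0^{\varphi_0}\sqrt{I(\varphi)}\,d\varphi+o(\sqrt\beta).
$$
*Here $I(\varphi)=r\varphi$ in the first case, and $I(\varphi)=\int_0^\varphi\ln\frac{1-x}{1-x-\rho}\,dx$ in the second.*

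*(iii) If $k/N\to\rho>1-\varphi_0$, there is $\varepsilon>0$ such that $N^{-1}\ln T_k\ge(2J\varphi_0^2+\varepsilon)\beta$ for all large $\beta$.*

The proof is in Appendix C. For independent revisions the theorem gives
$$
\frac1N\ln\frac{T_\rho}{T_1}=\frac{4\sqrt2}{3}\,\varphi_0^{3/2}\sqrt{r\beta J}+o(\sqrt\beta).
$$
Thus the exponent in the upper bound of (8) is sharp up to a numerical factor.

Part (iii) shows that selecting exactly $\rho N$ players is not always equivalent to selecting each with probability $\rho$. For $\rho>1-\varphi_0$, some players of the critical nucleus must revise at every step, and the activation energy increases. For every $\rho>0$ this happens at suitable fields, which are negative when $\rho\le1/2$. So the factor $\beta$ in Theorem 3 cannot be replaced by $o(\beta)$.

### 2.5 A frustrated game

The sign condition on the couplings is essential. Put $n_i=(1+s_i)/2$, fix $B>2$, and consider four players with energy
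$$
E=n_1+n_2+Bn_1n_2+4Bn_3-2Bn_3(n_1+n_2)+2Bn_4-8Bn_3n_4 .
$$
Only $J_{12}$ is negative. Let the target be the all-plus state.

A sequential trajectory must visit a configuration with $n_3+n_4=1$, and every such configuration has $E\ge B$. By reversibility, each has probability at most $e^{-\beta B}$ at any given time. So the sequential activation energy is at least $B$.

In the $\rho$-flip game, a state with $n_3=1$ leads to the target by best responses, and a state with $n_3=0$ leads to $\emptyset$. From $\emptyset$, players 1 and 2 switch together with probability of order $e^{-2\beta}$, after which player 3 is indifferent. Hence $T_\rho=O(e^{2\beta})$ for every $B$, and (9) fails.

## Conclusion

For ferromagnetic Ising games with Gumbel noise, started from the all-minus state, we have obtained:

- a comparison at all times between independent simultaneous revisions and sequential ones, with constants depending only on $\rho$, $\beta$ and $W$ (Theorem 1);
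- the square-root bound on decay times under independent revisions, which leaves the activation energy unchanged (Theorem 2);
- a bound on $T_k/T_1$ independent of the number of players, for $k\le N/2$ (Theorem 3);
- the low-noise relaxation exponent on $\mathbb Z^d$ in a small field (Corollary 4);
- the coefficient of the square-root term on the complete graph, and the threshold $k/N=1-\varphi_0$ above which the activation energy increases (Theorem 5).

None of the proofs uses detailed balance for the parallel game. We have not determined whether the lower bound in (8) is of the right order, and we have not treated other noise distributions.

## Appendix A. Derivation of Lemma 1

We use two elementary inequalities. First, for $M\ge1$ and $X\ge0$,
$$
1\le e^{M-1-X}+X/M .
\tag{10}
$$
Indeed, $1-X/M\le M-X\le e^{M-1-X}$ when $X\le M$.

Second, for decreasing $u$ and $i\ne j$,
$$
\nabla_iu(\omega-j)\le\nabla_iu(\omega)+\nabla_ju(\omega-i).
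\tag{11}
$$
This is clear if $j\notin\omega$. Otherwise the right side equals $u(\omega-i-j)-u(\omega+i+j)$, and (11) follows by monotonicity.

For $0\le x\le M=1+z$, inequality (10) gives
$$
p(h+x)-x/M\le p(h+x)(1-x/M)\le p(h)e^x(1-x/M)\le e^zp(h).
$$
For $x>M$ the left side is negative. Hence $\psi\le e^zp$.

Fix $\xi$, omit it from the notation, and put
$$
\begin{aligned}
\mathcal B&=\sum_{\sigma,i}\alpha(\sigma)\,\psi_i(1-a_i)\,\mathbb E_\sigma\nabla_iu,\\
\mathcal C&=\sum_{\sigma,i}\alpha(\sigma)\,p_i\,\mathbb E_{\sigma+i}\nabla_iu,\\
\mathcal D&=\sum_{\sigma,i}\alpha(\sigma+i)\,q_i\,\mathbb E_{\sigma+i}\nabla_iu .
\end{aligned}
$$
Differentiating the product measure gives
$$
\alpha\frac{dR_\xi}{d\xi}u=\theta'\mathcal D-\mathcal B .
\tag{12}
$$

To bound $\mathcal B$, fix $\sigma$ and $i\notin\sigma$. Let
$$
X=\sum_{j\in\sigma\setminus\omega}w_{ij},
$$
the support that $i$ loses during the step. By (10),
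$$
\mathbb E_\sigma\nabla_iu\le e^z\,\mathbb E_\sigma[e^{-X}\nabla_iu]
+\frac1M\sum_{j\in\sigma}w_{ij}\,\mathbb E_\sigma[\nabla_iu;\ j\notin\omega].
\tag{13}
$$

*The first term.* For each $j\ne i$, compare the probability of its outcome under $\mathbb E_\sigma$ with that under $\mathbb E_{\sigma+i}$.

- If $j\in\sigma$ leaves, the first probability is at most $e^{w_{ij}}$ times the second.
- If $j\in\sigma$ stays, or $j\notin\sigma$ joins, the first is at most the second.
- If $j\notin\sigma$ does not join, the ratio is at most $e^{\xi w_{ij}/M}$, by the Lipschitz property of $\psi$.

The product of these factors is at most $e^{X+\xi K}\le e^{X+z}$. Since $\nabla_iu$ does not depend on coordinate $i$, the first term of (13) is at most $e^{2z}\,\mathbb E_{\sigma+i}\nabla_iu$.

*The second term.* By independence and (11),
$$
\mathbb E_\sigma[\nabla_iu;\ j\notin\omega]
=\theta q_j\,\mathbb E_\sigma\nabla_iu(\omega-j)
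\le\theta q_j\Big(\mathbb E_\sigma\nabla_iu+\frac{\mathbb E_\sigma\nabla_ju}{1-a_i}\Big).
$$
Here we used $(1-a_i)\,\mathbb E_\sigma\nabla_ju(\omega-i)=\mathbb E_\sigma[\nabla_ju;\ i\notin\omega]\le\mathbb E_\sigma\nabla_ju$.

Substituting both bounds in (13) yields
$$
(1-K\theta)(1-a_i)\,\mathbb E_\sigma\nabla_iu
\le e^{2z}\,\mathbb E_{\sigma+i}\nabla_iu+\frac\theta M\sum_{j\in\sigma}w_{ij}q_j\,\mathbb E_\sigma\nabla_ju .
$$
Multiply by $\alpha(\sigma)\psi_i$ and sum. Use $\psi_i\le e^zp_i$ in the first term on the right, and $\sum_i\psi_iw_{ij}\le b$ in the second. This gives
$$
(1-K\theta)\mathcal B\le e^{3z}\mathcal C+K\theta\,\mathcal D .
$$
Since $1-K\theta\ge1-ze^{-z}\ge\max(e^{-z},\tfrac12)$, we obtain $\mathcal B\le e^{4z}\mathcal C+2K\theta\mathcal D$.

By definition $\theta'\ge2K\theta+e^{-4z}$. So (12) is at least $-e^{4z}(\mathcal C-e^{-8z}\mathcal D)$, which is the assertion. ∎

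## Appendix B. Derivation of Lemma 2

Define $\mathcal C_l$ and $\mathcal D_l$ as in Appendix A, with $\mathbb E^{l,i}$ in place of $\mathbb E$, and put
$$
\mathcal B_l=\sum_{\sigma,i}\alpha(\sigma)\,p_i\,\mathbb E^{l,i}_\sigma\nabla_iu .
$$
Choose $i$ uniformly, and then a uniform $l$-subset $S$ of $V-i$. Both $S$ and $S+i$ are uniform subsets of their respective sizes. Hence, with $\Omega^{(0)}$ the identity,
$$
N\alpha(\Omega^{(l+1)}-\Omega^{(l)})u=\mathcal D_l-\mathcal B_l .
$$

Fix $\sigma$ and $i\notin\sigma$. Let $S^-$ be the set of selected players who choose $-1$, and let $X=\sum_{j\in S^-}w_{ij}$. Comparing the probabilities of outcomes as before gives
$$
\mathbb E^{l,i}_\sigma[e^{-X}\nabla_iu]\le\mathbb E^{l,i}_{\sigma+i}\nabla_iu .
$$

For $l\ge1$ and $j\ne i$, let $\mathbb E'$ refer to a step from $\sigma$ with $l-1$ players chosen from $V-i-j$. By (11),
$$
\mathbb E^{l,i}_\sigma[\nabla_iu;\ j\in S^-]
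=\frac{l\,q_j}{N-1}\,\mathbb E'\nabla_iu(\omega-j)
\le\frac l{N-1}\big(\mathbb E'\nabla_iu+1_{j\in\sigma}\,q_j\,\mathbb E'\nabla_ju\big).
$$
The law $\mathbb E'$ is obtained from either $\mathbb E_\sigma^{l-1,i}$ or $\mathbb E_\sigma^{l-1,j}$ by conditioning on an event of probability $(N-l)/(N-1)$. The last expression is therefore at most
$$
\frac l{N-l}\big(\mathbb E_\sigma^{l-1,i}\nabla_iu+1_{j\in\sigma}\,q_j\,\mathbb E_\sigma^{l-1,j}\nabla_ju\big).
$$

Apply (10) with $M=1+2y$, and put $\epsilon=y/M<1/2$. For $l\le k-1$ we get
$$
\mathcal B_l\le e^{2y}\mathcal C_l+\epsilon(\mathcal B_{l-1}+\mathcal D_{l-1}),
$$
where terms with index $-1$ are zero.

Let $\mathcal B,\mathcal C,\mathcal D$ now denote the sums over $0\le l<k$. Then $(1-\epsilon)\mathcal B\le e^{2y}\mathcal C+\epsilon\mathcal D$. Since $1-2\epsilon=1/M\ge e^{-2y}$,
$$
N\alpha(\Omega^{(k)}u-u)=\mathcal D-\mathcal B\ge-\frac{e^{2y}}{1-\epsilon}\,(\mathcal C-e^{-4y}\mathcal D).
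$$
This proves the lemma with $\gamma=e^{2y}/(1-\epsilon)$. ∎

## Appendix C. Derivation of Theorem 5

Here $b=4\beta J$, and $h_i=b(\varphi-\varphi_0)\pm b/(2N)$. Put
$$
\mathcal E(\varphi)=b(\varphi_0\varphi-\varphi^2/2),
$$
so that $\mathcal E(\varphi_0)=2\beta J\varphi_0^2$. The constants $C,C',\dots$ below do not depend on $b$ or $N$. We always take $b$ large and then $N$ large.

**Part (i).** The number $n=|\sigma|$ is a birth and death chain with reversible weights $\bar\mu(n)=\binom Nne^{-N\mathcal E(n/N)}$. Its upward transition probabilities are $e^{-o(N)}$. The hitting time formula for such chains gives
$$
T_1=e^{o(N)}\sum_{m\le n<\varphi_1N}\frac{\bar\mu(m)}{\bar\mu(n)}=e^{N\mathcal E(\varphi_0)+O(N)} .
$$

**Part (ii), lower bound.** Let $S$ be the selected set. Uniformly for $\varphi\le\varphi_0$,
$$
\mathbb P(S\cap\sigma=\emptyset)=e^{-NI(\varphi)+o(N)},\qquad
\mathbb P(S\cap\sigma=D)\le C^{|D|}\,\mathbb P(S\cap\sigma=\emptyset)
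$$
for every $D\subset\sigma$. For independent selection this is immediate. In the $k$-flip game the first probability equals $\prod_{j<n}(N-j-k)/(N-j)$, and the ratio of the two probabilities is at most $(k/(N-n-k))^{|D|}$.

Set $\varphi_*=\varphi_0-2b^{-1}\ln b$. For $\varphi<\varphi_*$ put
$$
\vartheta=b(\varphi_0-\varphi)-\ln b\ \ge\ \ln b .
$$
The increment $n'-n$ is the number of selected players who choose $+1$, minus $|S\cap\sigma|$. Each selected player chooses $+1$ with probability at most $2e^{-\vartheta}/b$. Hence
$$
\mathbb Ee^{\vartheta(n'-n)}\le e^{2N/b}\,\mathbb Ee^{-\vartheta|S\cap\sigma|}\le e^{N(C'/b-I(\varphi))}.
\tag{14}
$$

Fix $\delta\in(0,1/2)$ and a smooth function $g$ on $[0,\varphi_0]$ with $g(0)=0$ and $0\le g'\le\sqrt{2(1-2\delta)I}$. Define
$$
\Psi(\varphi)=\mathcal E(\varphi)-\varphi\ln b+\sqrt b\,g(\varphi).
$$
For $\varphi+v\in[0,\varphi_0]$, Taylor's formula gives
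$$
\Psi(\varphi+v)-\Psi(\varphi)-\vartheta v
\le\sqrt b\,g'(\varphi)v-\tfrac12(b-\sqrt b\,\|g''\|_\infty)v^2\le(1-\delta)I(\varphi).
\tag{15}
$$

Let $f=\exp[N\Psi(\min(\varphi,\varphi_*))]$, and let $\Omega$ be the transition matrix. By (14), (15) and $\vartheta\ge0$, for $\varphi<\varphi_*$,
$$
\Omega f\le f\,e^{N(C'/b-\delta I(\varphi))}.
$$
Since $I(\varphi)\ge r\varphi$, the exponent is positive only when $\varphi=O(1/b)$, where $\Psi=O(1)$. Therefore $\Omega f\le f+e^{C''N}$ below $\varphi_*$. Stopping when $\varphi$ first reaches $[\varphi_*,1]$ gives
$$
e^{N\Psi(\varphi_*)}\le1+e^{C''N}T .
$$
Now $\Psi(\varphi_*)=\mathcal E(\varphi_0)+\sqrt b\,g(\varphi_0)+O(\ln b)$. The supremum of $g(\varphi_0)$ over admissible $g$ and $\delta$ is $\int_0^{\varphi_0}\sqrt{2I}$. This proves the lower bound.

**Part (ii), upper bound.** Fix $\delta>0$. Put $x_0=0$ and
$$
x_{j+1}=x_j+v_j,\qquad v_j=\sqrt{(2I(x_j)+\delta)/b},
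$$
and stop at the first index $m$ with $x_m\ge\varphi_0$.

To pass from fraction $x_j$ to at least $x_{j+1}$, it suffices that no plus player is selected and that $\lceil Nv_j\rceil$ selected players choose $+1$. Given the first event, enough players are selected with probability tending to one. The step thus has probability at least
$$
\exp\big(-N[\,I(x_j)+bv_j(\varphi_0-x_j)+v_j\ln2\,]-o(N)\big).
$$
By monotonicity, this bound also holds from any larger fraction. We have
$$
\sum_jbv_j(\varphi_0-x_j)\le\mathcal E(\varphi_0)+\tfrac12\sum_jbv_j^2,\qquad I(x_j)\le\tfrac12bv_j^2 .
$$
The total cost per player is therefore at most
$$
\mathcal E(\varphi_0)+\sum_jbv_j^2+O(1)=\mathcal E(\varphi_0)+\sqrt b\int_0^{\varphi_0}\sqrt{2I+\delta}\;d\varphi+o(\sqrt b).
$$

Once $\varphi\ge\varphi_0$, every revising player chooses $+1$ with probability at least $1/3$. By prescribing a bounded number of selected sets that cover $V$, we reach the all-plus state with probability at least $e^{-CN}$.

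The whole attempt takes $O(\sqrt b)$ steps, and the bound on its probability holds from every initial state. Repeating attempts, and finally letting $\delta\to0$, gives the upper bound.

**Part (iii).** The first inequality in (14) still holds. Sampling without replacement does not increase exponential moments relative to sampling with replacement [18]. Hence
$$
\mathbb Ee^{-\vartheta|S\cap\sigma|}\le(1-\varphi+\varphi/b)^k\le e^{-k\varphi/2}.
$$
We also have $|S\cap\sigma|\ge n+k-N$. So on a fixed closed interval $\Delta\subset(1-\rho,\varphi_0)$, this expectation is at most $e^{-c_1bN}$ for some $c_1>0$.

In $\Psi$ replace $\sqrt b\,g$ by $b\,g$. Take $g'\ge0$ non-zero and supported in $\Delta$, with $g'^2\le c_1/2$ and $|g''|\le1/2$. The left side of (15) is then at most $b\,g'(\varphi)^2$. This vanishes outside $\Delta$ and is at most $c_1b/2$ inside it.

Again $\Omega f\le f+e^{C''N}$ below $\varphi_*$. The same stopping argument gives
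$$
N^{-1}\ln T_k\ge\mathcal E(\varphi_0)+b\,g(\varphi_0)-O(\ln b).
$$
Since $g(\varphi_0)>0$, this proves (iii). ∎
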